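# Block Codes for the Bottleneck or When Independent Sources Should Be Compressed Together

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the rate distortion view of the information bottleneck, additivity of the divergence allows the passage from letters to blocks. The decoder of a block may, however, output any distribution and not only a product. We study the resulting rate distortion function for finite sources with strictly positive kernels, using a mixture of Rényi divergences and reversed Rényi divergences as distortion. If no reversed order above 1 occurs, we prove a single-letter formula in which every order has its own reconstruction point. If a reversed order above 1 occurs together with a positive forward order, explicit sources have rates that approximate the Shannon capacity problem for any vertex-transitive graph. For every such divergence there are two independent sources that can be compressed together at little more than half the rate needed to compress them separately, even with unbounded block length. Mixtures that consist only of reversed orders at least 1, and include an order above 1, are not treated.

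## I. INTRODUCTION

Harremoës and Tishby [1] describe the information bottleneck [2] as a rate distortion problem. Each letter $x$ determines a distribution $\Phi(x)$ of a relevant variable, the decoder outputs a distribution, and a divergence measures the error. To obtain a rate distortion theorem they require the divergence to be additive. Among separable divergences this leaves the combinations of information divergence and its reverse.

Additivity does give Shannon's theorem [3] for decoders that output product distributions. But the natural reconstruction alphabet for a block consists of *all* distributions on the output block. We ask what the rate distortion function is when the decoder may use this alphabet, and whether independent sources can then still be coded separately.

For information divergence, product distributions are enough [4], although other reconstructions have been used in the study of error exponents [5]. Rényi and Jeffreys versions of the bottleneck objective were studied for single Gaussian letters in [6]. We shall see that additive divergences can behave in two very different ways on blocks.

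All alphabets are finite and logarithms are natural. A *source* is a random variable $X$ on $\mathbb A$ together with a kernel $\Phi$ from $\mathbb A$ to strictly positive distributions on $\mathbb B$. Reconstructions are also strictly positive. The *Rényi divergence* of order $\alpha\in(0,\infty]$ is
$$D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum_yP(y)^\alpha Q(y)^{1-\alpha},$$
extended by continuity to $\alpha=\infty$ and to $\alpha=1$, where it is information divergence $D(P\|Q)$. It is additive and nondecreasing in $\alpha$, and $(1-\alpha)D_\alpha(P\|Q)=\alpha D_{1-\alpha}(Q\|P)$ for $0<\alpha<1$ [7]. Put
$$\Delta_\alpha(P,Q)=\frac{D_\alpha(P\|Q)}{\min\{\alpha,1\}},\qquad \Delta_0(P,Q)=D(Q\|P).$$
Our distortion measures are
$$d(P,Q)=\int_{[0,\infty]}\Delta_\alpha(P,Q)\,d\mu(\alpha)+\int_{(1,\infty]}D_\gamma(Q\|P)\,d\nu(\gamma),\tag{1}$$
where $\mu$ and $\nu$ are finite positive measures. Mu, Pomatto, Strack and Tamuz [8, Thm. 2] proved that every additive divergence on Polish spaces that satisfies data processing, and is finite on pairs with bounded log-likelihood ratio, has this form on such pairs. We have only moved their reversed orders $\gamma\le1$ into the first integral. The properties above show that every integrand in (1) is at most
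$$2\max\{D_\infty(P\|Q),\,D_\infty(Q\|P)\}.\tag{2}$$

We call $d$ *forward* if $\nu=0$, and *two-sided* if $\nu\ne0$ and $\mu((0,\infty])>0$. The divergences $aD(P\|Q)+bD(Q\|P)$ of [1], with $a,b\geq0$, are forward. Hilbert's projective metric $D_\infty(P\|Q)+D_\infty(Q\|P)$ is two-sided.

## II. BLOCK CODES

Let $X^n$ consist of independent copies of $X$, and write $\Phi(x^n)=\Phi(x_1)\times\dots\times\Phi(x_n)$. A *code* of length $n$ is a message $T=T(X^n)$ together with a distribution $Q_t$ on $\mathbb B^n$ for each value $t$ of $T$. Its rate is $1/n$ times the logarithm of the number of values of $T$. Its distortion is
$$\frac1nE\big[d(\Phi(X^n),Q_T)\big].$$
For $\delta>0$, let $R(\delta)$ be the least $R$ such that for every $\varepsilon>0$ some code has rate at most $R+\varepsilon$ and distortion at most $\delta+\varepsilon$. Since $d$ is additive, codes can be concatenated. Thus $n$ may be taken arbitrarily large, and $R$ is convex.

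Two independent sources form a source with letter $(X_1,X_2)$ and kernel $\Phi_1\times\Phi_2$. Denote its rate distortion function by $R_{12}$. Separate coding achieves
$$R_{\rm sep}(\delta)=\inf\{R_1(\delta_1)+R_2(\delta_2):\ \delta_1,\delta_2>0,\ \delta_1+\delta_2\le\delta\},$$
so $R_{12}\le R_{\rm sep}$. In ordinary rate distortion theory with a sum of distortions, equality holds [3].

## III. ONE RECONSTRUCTION FOR EACH ORDER

Let $U$ be a finite random variable jointly distributed with $X$. Define
$$J_\alpha(X|U)=\inf_qE\big[\Delta_\alpha(\Phi(X),q(U))\big],\qquad J(X|U)=\int J_\alpha(X|U)\,d\mu(\alpha),$$
where $q$ runs over maps from the values of $U$ to distributions on $\mathbb B$. Up to normalization, $J_\alpha$ is a conditional Augustin information [9] for $\alpha>0$, and a conditional umlaut information [10] for $\alpha=0$. The infimum stands *inside* the integral, whereas a product decoder must use the same $q$ for all orders.

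We need a chain inequality. Its proof is the usual Minkowski step for tensorizing reverse hypercontractive inequalities; see [11].

**Lemma 1:** Let $\alpha\in[0,\infty]$, and let $Q$ be a distribution on a product of $n$ alphabets. For all $P_1,\dots,P_n$,
$$\Delta_\alpha(P_1\times\dots\times P_n,Q)\ge\sum_{i=1}^n\Delta_\alpha(P_i,q_i),$$
where $q_i$ is a distribution that depends only on $\alpha$, $Q$ and $P_1,\dots,P_{i-1}$.

*Proof:* For $\alpha=0$, take the marginals of $Q$ and use subadditivity of entropy.

For $\alpha>0$, induction reduces the claim to $n=2$, with $q_1$ the first marginal of $Q$. Let $\|\cdot\|_P$ denote the power mean of order $1-\alpha$ with weights $P$. It is the geometric mean for $\alpha=1$ and the minimum for $\alpha=\infty$. Then
$$D_\alpha(P\|Q)=-\log\|Q/P\|_P.\tag{3}$$
Put $f(y_2)=\|Q(\cdot,y_2)/P_1\|_{P_1}$, let $\sigma=\sum_{y_2}f(y_2)$, and let $q_2=f/\sigma$. Taking the mean one coordinate at a time gives
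$$D_\alpha(P_1\times P_2\|Q)=-\log\sigma+D_\alpha(P_2\|q_2).$$
Power means of order below 1 are superadditive, so $\sigma\le\|q_1/P_1\|_{P_1}$. Hence $-\log\sigma\ge D_\alpha(P_1\|q_1)$. ■

The next theorem shows that a block decoder can serve all orders at once. It does so with a mixture, as in universal coding.

**Theorem 2:** If $d$ is forward, then for every source and every $\delta>0$,
$$R(\delta)=\inf\{I(X;U):\ J(X|U)\le\delta\}.\tag{4}$$
Moreover, $R_{12}=R_{\rm sep}$ for any two independent sources.

*Proof:* Denote the right-hand side of (4) by $R^*(\delta)$. It is finite and nonincreasing, and it is convex by time sharing. It is therefore continuous for $\delta>0$.

Given a code, put $U_i=(T,X^{i-1})$. Apply Lemma 1 to $Q_T$ for each $\alpha$, take expectations, and integrate over $\alpha$. This gives
$$\sum_iJ(X_i|U_i)\le E\big[d(\Phi(X^n),Q_T)\big].$$
Independence of the letters gives $\sum_iI(X_i;U_i)=I(X^n;T)\le H(T)$. Convexity and continuity now imply $R\ge R^*$.

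For the opposite inequality, fix $U$ and $\varepsilon>0$. The covering lemma [12] provides encoders $X^n\mapsto U^n$ of rate at most $I(X;U)+\varepsilon$ for which the joint type of $(X^n,U^n)$ converges in probability to the distribution of $(X,U)$.

Let $q_0(u)$ be proportional to $\exp E[\log\Phi(X)\mid U=u]$. This map attains $J_0$. Let $q_1,q_2,\dots$ enumerate all maps from the values of $U$ to strictly positive rational distributions. On receiving $u^n$, the decoder forms $Q_j=q_j(u_1)\times\dots\times q_j(u_n)$ and outputs
$$Q=\Big(1-\frac1n\Big)Q_0+\frac1n\sum_{j\ge1}2^{-j}Q_j .$$

Write $P=\Phi(X^n)$. We have $D_\infty(Q'\|P)=O(n)$ uniformly over all distributions $Q'$. Convexity of information divergence therefore gives
$$\Delta_0(P,Q)\le\Delta_0(P,Q_0)+O(1).$$
For $\alpha>0$ and $j\ge1$, Equation (3) gives
$$D_\alpha(P\|Q)\le D_\alpha(P\|Q_j)+\log(n2^j).$$
By additivity and convergence of the joint type, it follows that for every $\alpha\in[0,\infty]$,
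$$\limsup_{n\to\infty}\frac1nE[\Delta_\alpha(P,Q)]\le J_\alpha(X|U).$$
The case $\alpha=\infty$, $j=1$ shows that $D_\infty(P\|Q)=O(n)$ as well. By (2), the quantities $\Delta_\alpha(P,Q)/n$ are uniformly bounded. Fatou's lemma then shows that the limiting distortion is at most $J(X|U)$. This proves (4).

Finally, consider a code for two independent sources. Apply the first part of the proof to its $2n$ independent letters, and average separately over the letters of each source. The rate is at least $R_1^*(\delta_1)+R_2^*(\delta_2)$ for some $\delta_1,\delta_2\geq0$ whose sum is at most the distortion. Continuity of $R_{\rm sep}$ gives $R_{12}\ge R_{\rm sep}$. ■

**Remark 3:** For $d(P,Q)=aD(P\|Q)+bD(Q\|P)$, the code uses two reconstruction points for each $u$. They are the arithmetic mean and the normalized geometric mean of $\Phi(X)$ given $U=u$.

Let $\bar P$ and $\tilde P$ be the corresponding unconditional means. Block codes reach rate zero at distortion $aJ_1+bJ_0$, evaluated for constant $U$. Product decoders need the additional distortion
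$$\min_q\big[aD(\bar P\|q)+bD(q\|\tilde P)\big],$$
which is positive when $a,b>0$ and $\bar P\ne\tilde P$. So already for the Jeffreys divergence, the one-letter problem of [1] overestimates the rate that is needed.

## IV. GRAPHS

Two distinct words are adjacent in the strong product $G_1\boxtimes\dots\boxtimes G_k$ if they are equal or adjacent in every coordinate. We write $G^k$ for a strong power and $\operatorname{ind}$ for the independence number. The *Shannon capacity* [13] is
$$\Theta(G)=\sup_k\operatorname{ind}(G^k)^{1/k}.$$

Let $G$ be a graph on a set $\mathbb V$ of $m$ vertices, and fix an integer $k\ge1$. Define
$$\rho(v,v')=\begin{cases}0&\text{if }v=v',\\ 1&\text{if }v,v'\text{ are adjacent},\\ -k&\text{otherwise.}\end{cases}$$

We associate a source with $G$ and parameters $L,N,\tau$. The letter $X=(V,Z)$ is uniform on $\mathbb A=\mathbb V\times\{1,\dots,N\}$. The output alphabet is $\mathbb B=\mathbb A\cup\{*\}$, of size $b=mN+1$. For $x=(v,z)$, put
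$$h(x,x)=0,\qquad h(x,*)=L,\qquad h(x,(v',z'))=L+k+\rho(v,v')\ \text{ if }(v',z')\ne x.$$
Let $\Phi(y|x)$ be proportional to $e^{-\tau h(x,y)}$. Then
$$b^{-1}e^{-\tau h(x,y)}\le\Phi(y|x)\le e^{-\tau h(x,y)}.\tag{5}$$
We extend $h$ and $\rho$ to words by summation. Write $R_G$ for the rate distortion function of this source, and $R_{G_1,\dots,G_k}$ for that of $k$ independent sources of this kind.

The forward part of $d$ will force a reconstruction to give weight to every word with the same message. The reversed part then charges for the largest distance between such words. The coordinate $Z$ prevents a code of moderate rate from identifying individual letters. The letter $*$ absorbs any excess of reversed weight over forward weight.

**Theorem 4:** Let $d$ be two-sided, and let $m\ge2$, $k\ge1$ and $\varepsilon>0$. There are positive $L,N,\tau,\delta,\beta$, depending only on $d,m,k,\varepsilon$, with the following properties.

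(a) For every graph $G$ on $m$ vertices and every $\delta'>0$,
$$(1+\varepsilon)R_G(\delta')+\beta(\delta'-\delta)\ge\log\frac m{\Theta(G)}-\varepsilon .$$

(b) For all vertex-transitive graphs $G_1,\dots,G_k$ on $m$ vertices,
$$R_{G_1,\dots,G_k}(k\delta)\le\log\frac{m^k}{\operatorname{ind}(G_1\boxtimes\dots\boxtimes G_k)}.$$

*Proof:* Write $\lambda=1-1/\gamma\in(0,1]$, and let $|\cdot|$ denote the total mass of a measure. Put
$$K=\mu(\{0\})+|\nu|,\qquad M=\int_{(0,\infty]}\frac{d\mu(\alpha)}{\min\{\alpha,1\}}\in(0,\infty],$$
$$\kappa=\sup\Big\{|\nu'|:\ 0\le\nu'\le\nu,\ \int\frac{d\nu'}\lambda\le M\Big\}.$$
Since $d$ is two-sided, $\kappa>0$.

*Choice of constants.* Let $H_2$ be the binary entropy function. Choose $\theta\in(0,1/2)$ with $H_2(\theta)+\theta\log m\le\varepsilon/2$. Put $B=(\log m)/\theta$ and $\eta=\varepsilon\kappa/(16B)$.

Take a nearly optimal measure in the definition of $\kappa$, remove its part with very small $\lambda$, and scale it down slightly. This gives $\nu'\le\nu$ and $\alpha_0\in(0,1/2]$ such that $\kappa'=|\nu'|$ and $M'=\int d\nu'/\lambda$ satisfy
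$$\kappa'\ge\kappa/2,\qquad k(\kappa-\kappa')\le\eta,\qquad \kappa'\le M'\le\int_{[\alpha_0,\infty]}\frac{d\mu(\alpha)}{\min\{\alpha,1\}} .$$
Put $L=(k+1)/\alpha_0$. Choose $N$ so that $K(L+k+1)\le\eta\log N$. Finally take $\tau$ large enough for the proof of (b) below, and with $(2M'+K)\log b\le\eta\tau$. Set
$$\delta=\tau(KL+\kappa k+\eta),\qquad\beta=\frac B{\kappa'\tau}.$$

*Proof of (b).* Let $W$ be an independent set in $G_1\boxtimes\dots\boxtimes G_k$. Let $S\subseteq\mathbb A^k$ consist of the words whose vertex part lies in $W$. We construct one distribution $Q$ with $d(\Phi(x),Q)\le k\delta$ for all $x\in S$.

Two distinct words of $W$ have a coordinate in which $\rho=-k$, and $\rho\le1$ in the other coordinates. Hence $h(x,x')\le k(L+k)$ for $x,x'\in S$. For single letters, the nonzero values of $h$ lie in $[L,2L]$. It follows that $h(x,y)\le h(x,x')+h(x',y)$, first for letters and then for words.

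Let $Q_S$ be the average of $\Phi(x')$ over $x'\in S$, and let $Q_*$ be the point mass at $(*,\dots,*)$. Fix $x\in S$ and write $P=\Phi(x)$. As $\tau\to\infty$, Equation (5) gives
$$D_\infty(Q_S\|P)\le k\tau(L+k)+O(1),\qquad D_\infty(Q_*\|P)\le k\tau L+O(1).\tag{6}$$

For $s\in(0,1]$, put $w=e^{-\tau k^2s}$ and $Q=(1-w)Q_*+wQ_S$. We bound the three kinds of integrand in (1).

- Since $Q\ge wP/|S|$, we have $D_\alpha(P\|Q)\le\tau k^2s+O(1)$ for all $\alpha>0$.
- By convexity and (6), $D(Q\|P)\le k\tau L+o(\tau)$.
- For $\gamma>1$, the quantity $e^{\lambda D_\gamma(Q\|P)}$ is the $L^\gamma(P)$ norm of $Q/P$. The triangle inequality and (6) give
$$D_\gamma(Q\|P)\le k\tau\big(L+k(1-s/\lambda)_+\big)+O(1/\lambda).$$

By (2), all integrands are also at most $2k\tau(L+k)+O(1)$. Fatou's lemma yields
$$\limsup_{\tau\to\infty}\frac{d(P,Q)}{k\tau}\le KL+k\int(1-s/\lambda)_+\,d\nu+\int_{(0,\infty]}\min\Big\{\frac{ks}{\min\{\alpha,1\}},\,2(L+k)\Big\}d\mu.\tag{7}$$

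Suppose first that $\int d\nu/\lambda\le M$. Then $\kappa=|\nu|$, and by dominated convergence the right-hand side of (7) tends to $KL+\kappa k$ as $s\to0$.

Otherwise $M$ is finite, and we can choose $s\in(0,1]$ with
$$\int_{\lambda>s}\frac{d\nu}\lambda\le M\le\int_{\lambda\ge s}\frac{d\nu}\lambda .$$
Let $\nu''$ consist of $\nu$ on $\{\lambda>s\}$ and a fraction of $\nu$ on $\{\lambda=s\}$, chosen so that $\int d\nu''/\lambda=M$. Then
$$\int(1-s/\lambda)_+\,d\nu+sM=|\nu''|\le\kappa,$$
so the right-hand side of (7) is at most $KL+\kappa k$.

In both cases a suitable $s$ gives $d(P,Q)\le k\delta$ for all large $\tau$. There are finitely many choices of the graphs, of $W$ and of $x$, so one $\tau$ works for all of them.

Now let $W$ be a largest independent set. Let $U$ be its image under a uniformly random automorphism of the product graph. Given $U$, let $V^k$ be uniform on $U$, and let $Z^k$ be uniform and independent of $(U,V^k)$. By transitivity $X^k$ is uniform, and
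$$I(X^k;U)=\log(m^k/|W|).$$
The reconstruction built for the independent set $U$ has distortion at most $k\delta$. These reconstructions form a finite alphabet and $d$ is additive, so Shannon's theorem [3] proves (b).

*Proof of (a).* Consider a code of length $n$ with distortion $d_n$. Let $t$ be a message and $v\in\mathbb V^n$ a word such that $(T,V^n)=(t,v)$ has positive probability. Put
$$c(t,v)=\sum_{i=1}^n\max_z\Pr(Z_i=z\mid t,v).$$
This bounds the expected number of coordinates in which $X^n$ agrees with any conditionally independent word. Fano's inequality gives
$$n\log N-H(T)\le H(Z^n|T,V^n)\le n\log2+(n-E[c])\log N .$$
Hence
$$E[c]\le\frac{H(T)+n\log2}{\log N}.\tag{8}$$

Fix a message $t$, and write $Q=Q_t$. For $x\in\mathbb A^n$ and $P=\Phi(x)$, define
$$F(x)=M'D_{\alpha_0}(P\|Q)+\int D_\gamma(Q\|P)\,d\nu'(\gamma).$$
Monotonicity in the order gives
$$d(P,Q)\ge F(x)+(K-\kappa')D(Q\|P).\tag{9}$$

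For the last term, (5) gives
$$D(Q\|P)\ge\tau\sum_yQ(y)h(x,y)-n\log b.$$
Each coordinate with $y_i\ne x_i$ contributes at least $L$ to $h(x,y)$. Therefore
$$E\big[D(Q_T\|\Phi(X^n))\big]\ge\tau L(n-E[c])-n\log b.\tag{10}$$

To estimate $F$, let $y_x$ minimize $-\log Q(y)+\alpha_0\tau h(x,y)$. Bound the sum defining $D_{\alpha_0}$ by $b^n$ times its largest term, and keep a single term in the sum defining $D_\gamma$. Using (5) and $\alpha_0\le1/2$, we obtain
$$D_{\alpha_0}(P\|Q)\ge-\log Q(y_x)+\alpha_0\tau h(x,y_x)-2n\log b,$$
$$D_\gamma(Q\|P)\ge\lambda^{-1}\log Q(y)+\tau h(x,y)\qquad\text{for every }y.$$
Let $x'$ be a second word. Use $y=y_{x'}$ in the bound for $F(x)$, and $y=y_x$ in the bound for $F(x')$. The terms containing $\log Q$ cancel in the sum. Since $M'\ge\kappa'$,
$$\begin{aligned}F(x)+F(x')\ge{}&\kappa'\tau\big[h(x,y_{x'})+\alpha_0h(x',y_{x'})\big]\\&+\kappa'\tau\big[h(x',y_x)+\alpha_0h(x,y_x)\big]-4M'n\log b.\end{aligned}\tag{11}$$

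For single letters $x_i,x_i',y_i$ we claim that
$$h(x_i,y_i)+\alpha_0h(x_i',y_i)\ge L+k+\rho(v_i,v_i')-(L+k+1)\mathbf 1\{y_i=x_i\}.\tag{12}$$
If $y_i=x_i$, the right-hand side is nonpositive. If $y_i=x_i'\ne x_i$, equality holds. In the remaining case the left-hand side is at least $L+\alpha_0L=L+k+1$. This proves (12).

Draw $x$ and $x'$ independently from the distributions of $X^n$ given $(t,v)$ and given $(t,v')$. Then $y_{x'}$ is independent of $x$, and $y_x$ is independent of $x'$. Define
$$e(t,v)=\frac{E[F(X^n)\mid t,v]+2M'n\log b}{\kappa'\tau}-n(L+k)+(L+k+1)c(t,v).$$
Taking expectations in (11) and using (12) gives
$$e(t,v)+e(t,v')\ge2\rho(v,v').\tag{13}$$
In particular $e\ge0$, as is seen by taking $v'=v$.

Let $W_t$ be the set of words $v$ that occur with $t$ and satisfy $e(t,v)\le\theta n$. If two words of $W_t$ are adjacent in $G^n$, then $\rho(v,v')$ is their Hamming distance. By (13) this distance is at most $\theta n$. Thus the Hamming balls of radius $\theta n$ around a maximal independent subset of $W_t$ cover $W_t$. By the choice of $\theta$,
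$$|W_t|\le\Theta(G)^ne^{n\varepsilon/2}.$$
Markov's inequality gives $\Pr(V^n\notin W_T)\le E[e]/(\theta n)$. Consequently
$$H(V^n|T)\le\log2+n\log\Theta(G)+n\varepsilon/2+B\,E[e],$$
and so
$$\frac{H(T)}n\ge\log\frac m{\Theta(G)}-\frac\varepsilon2-\frac{\log2}n-B\,\frac{E[e]}n.\tag{14}$$

It remains to bound $E[e]$. From (9), (10) and the definition of $e$,
$$\frac{d_n}\tau\ge KL+\kappa'k+\kappa'\frac{E[e]}n-K(L+k+1)\frac{E[c]}n-\frac{(2M'+K)\log b}\tau .$$
By (8) and the choice of constants, this implies
$$\kappa'\frac{E[e]}n\le\frac{d_n-\delta}\tau+4\eta+\eta\frac{H(T)}n.$$
Insert this in (14), and use $B\eta/\kappa'\le\varepsilon/8$. We get
$$(1+\varepsilon)\frac{H(T)}n+\beta(d_n-\delta)\ge\log\frac m{\Theta(G)}-\varepsilon-\frac{\log2}n .$$
Letting $n\to\infty$ proves (a). ■

Taking all the graphs equal in (b) gives the following corollary.

**Corollary 5:** Let $d$ be two-sided and let $G$ be vertex-transitive. With the parameters of Theorem 4,
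$$\frac1{1+\varepsilon}\Big(\log\frac m{\Theta(G)}-\varepsilon\Big)\le R_G(\delta)\le\log m-\frac1k\log\operatorname{ind}(G^k).$$
Hence these rates tend to $\log(m/\Theta(G))$ as $k\to\infty$ and $\varepsilon\to0$.

For the pentagon, Lovász's theorem $\Theta=\sqrt5$ [14] shows that the limit is $\frac12\log5$, and $k=2$ already suffices.

## V. JOINT CODING

Shannon capacity is not multiplicative, as Haemers [15] discovered. This leads to non-additive rates in zero-error coding with side information [16]. Theorem 4 carries the phenomenon over to the bottleneck, where there is no side information and only an expected distortion is constrained.

We use the graphs of Alon [17]. Let $p,q$ be distinct primes and let $r>pq-1$. The vertices of $G$ are the subsets of $\{1,\dots,r\}$ of size $pq-1$. Two of them are adjacent if the size of their intersection is $-1$ modulo $p$. Alon proved that $G$ and its complement $\bar G$ satisfy
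$$\Theta(G)\le\sum_{i<p}\binom ri,\qquad\Theta(\bar G)\le\sum_{i<q}\binom ri.$$
Both graphs are vertex-transitive. For $q<p<2q$ and $r=p^3$, the number of vertices is $m\ge p^{pq-1}$, and both capacities are at most $p^{3p}$. Thus they are $m^{o(1)}$ as $q\to\infty$.

**Theorem 6:** For every two-sided divergence $d$ and every $\zeta>0$, there are two independent sources and a level $\delta_0>0$ such that $R_{\rm sep}(\delta_0)>0$ and
$$R_{12}(\delta_0)\le\Big(\frac12+\zeta\Big)R_{\rm sep}(\delta_0).$$

*Proof:* Apply Theorem 4 with $k=2$ to the sources of $G$ and $\bar G$, and put $\delta_0=2\delta$. The diagonal $\{(v,v)\}$ is independent in $G\boxtimes\bar G$. Part (b) therefore gives
$$R_{12}(\delta_0)\le\log m.$$
If $\delta_1+\delta_2\le2\delta$, add the inequalities (a) for the two graphs. They have the same $\beta$ and $\delta$, so
$$(1+\varepsilon)\big(R_G(\delta_1)+R_{\bar G}(\delta_2)\big)\ge2\log m-\log\big(\Theta(G)\Theta(\bar G)\big)-2\varepsilon .$$
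The right-hand side is $(2-o(1))\log m-2\varepsilon$. Take $q$ large and $\varepsilon$ small. ■

Both sides of Theorem 6 allow unbounded block length and arbitrary reconstructions. The gap therefore cannot be removed by using longer blocks for the separate codes. Together with Theorem 2, it gives a sharp threshold for the symmetrized Rényi divergences.

**Corollary 7:** Let $d(P,Q)=D_\alpha(P\|Q)+D_\alpha(Q\|P)$ with $\alpha\in(0,\infty]$. Separate coding is optimal for all pairs of independent sources if and only if $\alpha\le1$.

*Proof:* The divergence is forward for $\alpha\le1$ and two-sided for $\alpha>1$. ■

## VI. CONCLUSION

The table collects what has been proved for the additive divergences (1).

| Divergence | Block rate distortion function | Independent sources |
|---|---|---|
| Forward | Single-letter formula (4) | Separate coding is optimal |
| Two-sided | Approximates $\log(m/\Theta(G))$ on explicit sources, for vertex-transitive $G$ | Joint coding can save almost half the rate |
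| $\nu\ne0$ and $\mu((0,\infty])=0$ | Not treated | Not treated |

For two-sided divergences we have excluded every formula that separates over independent sources. We have not shown that the function is uncomputable, since Corollary 5 comes with no rate of convergence in $k$.

Additivity of the divergence thus does not by itself give the usual rate distortion theory once all block reconstructions are allowed. For forward divergences the theory is recovered by giving each order its own reconstruction point. Adding any positive multiple of a reversed Rényi divergence of order above 1 to information divergence is enough to bring in the combinatorics of zero-error coding.
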